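# No Polynomial Rate for Learning Hamiltonian Systems from Short Noisy Trajectories

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how accurately a polynomial Hamiltonian can be learned from $M$ trajectories with unknown initial values, each observed at $N+1$ times with Gaussian noise. Although the Hamiltonian has finitely many coefficients, we prove that for fixed $N$ no method has worst-case error $O(M^{-c})$ for any $c>0$. This holds already for a two-parameter Hénon–Heiles family. For the standard Hénon–Heiles system we also show that no fixed loss function is consistent, whichever integrator it is built on. Both barriers come from the branching of solutions in complex time. We then construct an inverse-explicit estimator that couples many observations of each trajectory, and use it to locate the transition. The minimax error is $M^{-o(1)}$ when $N=(\log\log M)^{o(1)}$, and at most $M^{-1/2+o(1)}$ when $N/\log\log M\to\infty$.

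## 1 Introduction

Hamiltonian neural networks [2] learn a system

$$\dot y=J\nabla H(y),\qquad y=(q,p)\in\mathbb R^{2d},\qquad J=\begin{bmatrix}0&\mathrm{Id}\\-\mathrm{Id}&0\end{bmatrix},\tag{1}$$

from samples of its solutions, usually by minimizing the residual of a numerical integrator. Noren, Eidnes and Celledoni [1] asked how such a loss is best constructed when the data consist of many short, noisy trajectories. They studied inverse-explicit integrators, whose residuals are explicit once the observations are inserted. They also proposed the mean inverse integrator (MII), which lowers the variance of the residual by using all points of a trajectory together.

This leaves open whether any loss recovers $H$ as more trajectories are collected, and how fast any method can do so. We answer both questions for polynomial Hamiltonians. Our negative results use only the Hénon–Heiles family $\lambda H_\gamma$, where

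$$H_\gamma=\tfrac12(p_1^2+p_2^2+q_1^2+q_2^2)+\gamma q_1^2q_2-\tfrac13q_2^3 .\tag{2}$$

The case $\lambda=\gamma=1$ is one of the test problems of [1]. The results are the following.

- There is **no consistent loss function** for the standard Hénon–Heiles system. Every unbiased estimating equation is a consequence of energy conservation (Theorem 4.1 and Corollary 4.2).
- There is **no polynomial rate**. For fixed $N$, the worst-case number of trajectories needed for accuracy $\varepsilon$ grows faster than every power of $1/\varepsilon$ (Theorem 4.3). This is the main result.
- A **Hermite inverse integrator** of growing order attains the rate $M^{-1/2+o(1)}$ once $N\gg\log\log M$ (Theorem 5.2). The transition therefore occurs when $N$ is a power of $\log\log M$ (Corollary 5.3).

For mechanical systems the difficulty lies in a single number. The potential can be learned at the rate $M^{-1/2}$, and only the time scale $\lambda$ cannot (Proposition 4.4).

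## 2 Related work

Noise in the training of Hamiltonian networks is handled by averaging in [1] and by initial state optimization (ISO) in [3]. Hu et al. [4] prove finite-sample bounds for kernel estimators based on symplectic integrators. Their bound for noisy data has a term proportional to the noise level, which does not vanish as trajectories are added.

ODE parameters can be estimated at the parametric rate when a trajectory is sampled more and more densely [5, 6], and bias corrections for direct estimators are developed in [7]. Minimax lower bounds are known for infinite-dimensional classes of vector fields, with known [8] or random [9] initial values. We are not aware of an earlier lower bound that excludes polynomial rates for a finite-dimensional family of polynomial vector fields in our observation model.

Unknown initial values are incidental parameters in the sense of Neyman and Scott [10], so ours is an errors-in-variables problem. With Gaussian errors, nonparametric regression has logarithmic rates [11]. For parametric regression, [13, 14] give upper bounds that depend on the regression function, and the rate is parametric for polynomials. Our results show that this fails when the polynomial is the vector field. The Hermite correction that we use, and the link between unbiased estimation and entire functions, can be found in [12]. Proposition 4.4 applies adjusted least squares [15] to the energy.

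Two ideas in the proofs are borrowed. Constructing indistinguishable mixtures by duality follows [16, 17]. Studying branching in complex time through residues and variational equations comes from the theory of non-integrability [18, 19], which was applied to Hénon–Heiles systems in [20]. The new step is to turn this branching into a quantitative statistical bound.

## 3 Background on noisy trajectory data

**Observation model:** Fix $d$, a degree $r$, an end time $T>0$, a noise level $\sigma>0$ and a bound $A\ge1$. Let $\mathcal H$ be the space of real polynomials on $\mathbb R^{2d}$ of degree at most $r$ that vanish at $0$. The norm $\|\cdot\|$ of a polynomial is the Euclidean norm of its coefficients. Write $\varphi_{t,H}$ for the flow of (1), and put

$$h=T/N,\qquad t_n=nh,\qquad Y_H(y)=\big(\varphi_{t_n,H}(y)\big)_{n=0}^N .$$

The data are $M$ independent copies of $\tilde Y=Y_H(y_0)+\delta$, where $y_0\sim\mu$ and $\delta\sim\mathcal N(0,\sigma^2\mathrm{Id})$ are independent. The noise level is known, while $H$ and $\mu$ are not.

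**Minimax risk:** Let $\mathcal M$ be the set of pairs $(H,\mu)$ such that

- $H\in\mathcal H$ and $\|H\|\le A$;
- $\mu$ has a density bounded by $A$;
- $\mu$-almost every solution stays in the ball of radius $A$ for $0\le t\le T$.

Define

$$\mathcal R(M,N)=\inf_{\hat H}\ \sup_{(H,\mu)\in\mathcal M}\mathbb E\|\hat H-H\|,$$

where the infimum is over all estimators. The letters $c,C$ denote positive constants that depend only on $d,r,T,\sigma,A$ and may change from line to line.

By Liouville's theorem, $y(t)$ has a density bounded by $A$ for every $t\in[0,T]$. Such densities on the ball form a weak-$*$ compact set, and a nonzero polynomial vanishes only on a null set. Hence, uniformly over $\mathcal M$,

$$\mathbb E\,W(y(t))^2\ge c\|W\|^2\quad\text{for all polynomials $W$ of degree at most } r.\tag{3}$$

**Gaussian smoothing:** For a measurable, polynomially bounded statistic $\psi$, put $P_\psi(Y)=\mathbb E\,\psi(Y+\delta)$. Writing this as an integral against the Gaussian density shows that $P_\psi$ extends to an entire function. For bounded $\psi$ it also gives

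$$|P_\psi(Y)|\le\|\psi\|_\infty\exp\big(\|\operatorname{Im}Y\|_2^2/2\sigma^2\big).\tag{4}$$

Conversely, a monomial $Y^\beta$ has the unbiased estimator $\mathbb E_{\delta'}(\tilde Y+i\delta')^\beta$, where $\delta'$ is an independent copy of $\delta$. This is a Hermite polynomial in $\tilde Y$. We call the replacement of each monomial by this estimator the *Hermite correction*.

## 4 Barriers for solving inverse problems

**Consistent loss functions:** Let $\mathcal B$ be the component of $\{H_1<1/6\}$ that contains the origin. It is bounded and invariant, and the levels $\Sigma_E=\mathcal B\cap\{H_1=E\}$ with $0<E<1/6$ are three-spheres. The Hermite correction of $H_1(y_n)-H_1(y_0)$ has mean zero on every trajectory. It also has mean zero on any other sequence of points of equal energy. The first theorem says that all unbiased equations share this defect.

**Theorem 4.1.** *Let $N\ge1$ and $h,\sigma>0$ be arbitrary, and let $\psi$ be measurable and polynomially bounded. If $P_\psi(Y_{H_1}(y))=0$ for all $y$ in a nonempty open subset of $\mathcal B$, then $P_\psi=0$ on $\Sigma_E^{N+1}$ for every $E\in(0,1/6)$.*

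The proof is given in Appendix B.

Now consider learning $\lambda$ in the model $\lambda H_1$, where $\lambda$ ranges over an open interval $\Lambda\subset(0,\infty)$. A *loss* is a measurable function $\ell(\lambda,\tilde Y)$ that is locally Lipschitz in $\lambda$, with values and local Lipschitz constants polynomially bounded in $\tilde Y$. This includes the one-step and MII losses of [1] for every mono-implicit Runge–Kutta method. It also includes ISO over a compact subset of $\mathcal B$, even with the exact flow as the integrator.

**Corollary 4.2.** *Let $O\subset\mathcal B$ be open and nonempty. Suppose that for every true value $\lambda_*\in\Lambda$ and every bounded initial density on $O$, the expected loss has a minimum at $\lambda_*$. Then all these expected losses are constant in $\lambda$.*

*Proof.* By Fubini's theorem, for almost every $\lambda$ the derivative $\psi_\lambda=\partial_\lambda\ell(\lambda,\cdot)$ exists almost everywhere. At such $\lambda$, dominated convergence shows that the expected loss has derivative $\int P_{\psi_\lambda}\circ Y_{\lambda_*H_1}\,d\mu$.

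Taking $\lambda_*=\lambda$ and varying $\mu$ gives $P_{\psi_\lambda}\circ Y_{\lambda H_1}=0$ on $O$. Theorem 4.1 with step size $\lambda h$ then shows that the derivative vanishes for every $\lambda_*$. A locally Lipschitz function whose derivative vanishes almost everywhere is constant. ∎

**Maximal rate of convergence:** An estimator need not minimize a fixed loss. The next result applies to all estimators.

**Theorem 4.3.** *Let $d\ge2$, $r\ge3$, and let $A$ be sufficiently large in terms of $d$ and $T$. There is a constant $C_*$ such that*

$$\mathcal R(M,N)\ge M^{-15/K}$$

*for all integers $N\ge1$, $K\ge2$ and $M$ satisfying*

$$(2NK)^{C_*\min(N,K)}\le\log\log M.\tag{5}$$

*For $d=2$ the bound holds on the family $\lambda H_\gamma$ alone, even when $\gamma$ is revealed.*

The proof is given in Appendix C, and we outline it here. For $\gamma=0$ the solutions are meromorphic in time. A small coupling $\gamma$ turns their poles into branch points. If a sampled trajectory is continued around these points, each of its $N+1$ states returns displaced by a vector of size about $\gamma$. The displacements can be chosen independently, and they span all directions of the energy level.

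The function $P_\psi$ is single-valued and obeys (4). We show that if it is small on the real trajectories, then it is almost as small on a grid of displaced copies. By interpolation it is then small on the trajectories of $(1+\varepsilon)H_\gamma$. By duality, a change of the initial density hides the change of time scale.

The proof compares just two models whose vector fields differ by a constant factor. The conclusion therefore applies equally to neural network estimators, with the error measured in the vector field.

**What energy conservation recovers:** The factor $\lambda$ is the only part of a mechanical Hamiltonian that is hard to learn.

**Proposition 4.4.** *Fix $\lambda_0>0$ and restrict $\mathcal M$ to Hamiltonians $\lambda(\frac12|p|^2+V(q))$ with $\lambda\ge\lambda_0$. If $h$ is below a fixed constant, there is an estimator with $\mathbb E\|\hat V-V\|\le CM^{-1/2}$. The constants may depend on $\lambda_0$.*

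*Proof.* Choose an observation time $t\in[t_*/2,t_*]$, where $t_*$ is a small constant. For a potential $W$ put

$$\mathcal L(W)=\mathbb E\big(\tfrac12|p(t)|^2+W(q(t))-\tfrac12|p(0)|^2-W(q(0))\big)^2 .$$

By energy conservation, the bracket equals

$$(W-V)(q(t))-(W-V)(q(0))=t\lambda\,p(0)\cdot\nabla(W-V)(q(0))+O(t^2\|W-V\|).$$

By (3), $\mathcal L$ is a uniformly positive definite quadratic form in $W-V$. Its coefficients as a polynomial in $W$ are moments of bounded degree. Hermite-corrected sample means estimate them with expected error $O(M^{-1/2})$. Let $\hat V$ minimize the norm of the estimated gradient of $\mathcal L$ over $\|W\|\le A/\lambda_0$. Then $c\|\hat V-V\|\le\|\nabla\mathcal L(\hat V)\|$, which is at most twice the uniform error of the estimated gradient. ∎

## 5 Hermite inverse integrator for handling noisy data

**Coupling many observations:** The Hermite correction removes the noise bias of a polynomial residual, but at degree $k$ it can amplify the noise by a factor $k^{Ck}$. We therefore want an integrator whose order is much larger than its degree. As in the MII, we obtain it by using many points of a trajectory at once.

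**Definition 5.1** (Hermite inverse integrator). Take $2m$ states $x_{-m},\dots,x_{m-1}$ of a trajectory, spaced by a multiple $\bar h$ of $h$. Measure time from the centre of this window, so that $x_j$ belongs to the time $s_j=(j+\frac12)\bar h$. For $k\ge2$ put

$$\Omega(t)=\prod_{j=0}^{m-1}\Big(1-\frac{t^2}{s_j^2}\Big)^{-k},\qquad R_H(x)=\sum_{j=-m}^{m-1}\operatorname*{Res}_{t=s_j}\ \Omega(t)\,\varphi_{t-s_j,H}(x_j).$$

Each residue uses only the first $k$ Taylor coefficients of the solution through $x_j$. Thus $R_H$ is an explicit polynomial in the states, of degree at most $rk$. On an exact trajectory of $H$ it is a multiple of a divided difference of order $2mk-1$. For $m=1$ and $k=2$, the equation $R_H=0$ is the trapezoidal rule, and for $m=1$ in general it is a Hermite–Obreshkov method [22].

**The estimator:** For each monomial $W\in\mathcal H$, apply the Hermite correction to the polynomial $J\nabla W(x_0)\cdot R_H(x)$. Let $\hat g_W(H)$ be its average over the $M$ noisy trajectories. Define $\hat H$ as a measurable minimizer of $\sum_W\hat g_W(H)^2$ over $\|H\|\le A$.

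**Theorem 5.2.** *There are constants $N_0$, $M_0$ and $C$ such that, for all $N\ge N_0$ and $M\ge M_0$, a suitable choice of $m,\bar h,k$ gives*

$$\sup_{\mathcal M}\mathbb E\|\hat H-H\|\le C\,M^{-\frac12\cdot\frac{\bar N}{\bar N+C\log\log M}},\qquad\bar N=\min\{N,(\log M)^{1/4}\}.$$

The proof is given in Appendix D. The condition $N\ge N_0$ only asks that the step size be below a fixed constant.

**Corollary 5.3.** *Under the assumptions of Theorem 4.3, the following hold as $M\to\infty$.*

1. *For fixed $N\ge N_0$ there is a constant $C_N$ such that*
$$M^{-C_N(\log\log M)^{-1/(C_*N)}}\le\mathcal R(M,N)\le M^{-c/\log\log M}.$$
*The lower bound holds for every fixed $N\ge1$.*
2. *If $N=(\log\log M)^{o(1)}$, then $\mathcal R(M,N)=M^{-o(1)}$.*
3. *If $N/\log\log M\to\infty$ and $N=M^{o(1)}$, then $\mathcal R(M,N)=M^{-1/2+o(1)}$.*

*Proof.* The upper bounds follow from Theorem 5.2 and from $\mathcal R\le A$. For the lower bound in 1, take $K=\lfloor(\log\log M)^{1/(C_*N)}/2N\rfloor$. In 2, every fixed $K$ eventually satisfies (5). In 3, compare $H$ and $(1+\varepsilon)H$ with the same $\mu$. The Kullback–Leibler divergence of the data is at most $CMN\varepsilon^2$, so $\mathcal R\ge c(MN)^{-1/2}$. ∎

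## 6 Conclusion

No choice of integrator gives a consistent loss for the Hénon–Heiles system, and no method learns cubic Hamiltonians at a polynomial worst-case rate from trajectories with a bounded number of points. Slightly more than $\log\log M$ points per trajectory restore the exponent $1/2$. Using all points of a trajectory together, as proposed in [1], can therefore change the rate of convergence.

**Limitations:** The results are asymptotic, the constants are not optimized, and we report no experiments. Theorem 4.3 is a worst-case statement in which the coupling $\gamma$ and the initial density depend on $M$. It does not exclude polynomial rates at a fixed Hamiltonian. We do not determine the exact power of $\log\log M$ in Corollary 5.3, or the exponent inside the transition. The upper bounds assume that $\sigma$ is known.

## A Test problem

The plane $q_1=p_1=0$ is invariant for every $H_\gamma$. The motion in it satisfies $q''=-q+q^2$, with potential $U(q)=q^2/2-q^3/3$. For $0<E<1/6$, let $Q(z)=Q(z,E)$ be the periodic solution of energy $E$ that starts at its left turning point.

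We use the following classical facts. One has $Q(z)=\frac12+6\wp(z+i\omega)$, where the Weierstrass function has periods $\tau$ and $2i\omega$, and $\tau(E),\omega(E)>0$ are analytic in $E$. As $E\to0$,

$$\tau=2\pi\big(1+\tfrac56E+O(E^2)\big),\qquad\omega\to\infty .$$

As $E\to1/6$, the orbit spends an unbounded time near $q=1$.

Let $\Pi$ be the set of poles of $Q$. Those on the line $\operatorname{Im}z=\omega$ are $z_j=i\omega+j\tau$, $j\in\mathbb Z$. We have

$$Q(z)=6(z-z_j)^{-2}+O(1)\ \text{ near } z_j,\qquad Q'\,\partial_EQ'-Q''\,\partial_EQ=1 .\tag{6}$$

The second identity is the $E$-derivative of $\frac12Q'^2+U(Q)=E$. Finally, put

$$S=\bigcup_{n=0}^N(\Pi-t_n).$$

## B Proof of Theorem 4.1

Write $P=P_\psi$. The function $P\circ Y_{H_1}$ is real analytic on the connected set $\mathcal B$, so it vanishes there. By continuity, it suffices to prove the claim for all $E$ outside a countable set.

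**Choice of the energy:** The variational equation normal to the invariant plane is

$$\xi''+(1+2Q)\xi=0.\tag{7}$$

Let $\mathsf A(E),\mathsf B(E)\in SL_2(\mathbb C)$ be its monodromy matrices along two generators of the fundamental group of the punctured period torus, based at $0$. We take $\mathsf A$ to correspond to the real period. The commutator $\mathsf G=\mathsf{ABA}^{-1}\mathsf B^{-1}$ is the monodromy along a closed loop in the plane around one pole. By (6), the local exponents solve $s(s-1)+12=0$. Hence $\mathsf G$ has the eigenvalues $-e^{\pm\pi\sqrt{47}}$ for every $E$.

The trace of $\mathsf A$ is not constant; see also [21]. Indeed, the rotation angle $\vartheta(E)$ per period of Hill's equation (7) is continuous in $E$. It satisfies $\operatorname{tr}\mathsf A=2\cos\vartheta$ when $|\operatorname{tr}\mathsf A|\le2$, and lies in $\pi\mathbb Z$ otherwise. A constant trace would therefore make $\vartheta$ constant. But Sturm comparison gives $\vartheta\to\infty$ as $E\to1/6$.

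Let $\nu^{\pm1}$ be the eigenvalues of $\mathsf A$. Outside a countable set of energies,

- $\nu^4\ne1$ and $\partial_E\nu\ne0$;
- $\nu^{\pm2}$ are not eigenvalues of $\mathsf G$;
- the sets $\Pi-t_n$ are pairwise disjoint.

Fix such an energy $E$.

**The monodromy is dense:** Let $\mathbb A=\mathbb C[\epsilon]/(\epsilon^2)$, and write $\hat g=g+\epsilon\,\partial_Eg$ for a function $g$ of $E$. Consider the $\mathbb A$-valued equation

$$X''+(1+2\hat Q)X=0,\tag{8}$$

and let $\Gamma\subset SL_2(\mathbb A)$ be its monodromy group on $\mathbb C\setminus\Pi$. If a loop has monodromy $g(E)$ for (7), then it has monodromy $\hat g$ for (8). Translating the commutator loop by $k\tau$ shows that $\hat{\mathsf A}^{-k}\hat{\mathsf G}\hat{\mathsf A}^k\in\Gamma$ for all $k\in\mathbb Z$.

Let $\mathfrak g$ be the Lie algebra of the Zariski closure of $\Gamma$, viewed as a complex algebraic group. The matrix $\hat{\mathsf G}$ is diagonalizable over $\mathbb A$, and its eigenvalues are complex numbers that are not roots of unity. Its powers are therefore dense in a one-dimensional torus, whose Lie algebra is spanned by the traceless part $Z$ of $\hat{\mathsf G}$. Thus $\hat{\mathsf A}^{-k}Z\hat{\mathsf A}^k\in\mathfrak g$ for all $k$.

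Use an eigenbasis of $\mathsf A$ that is analytic in $E$. In this basis both off-diagonal entries of $Z$ are units of $\mathbb A$. Otherwise $\mathsf A$ and $\mathsf G$ would share an eigenvector. It would also be an eigenvector of $\mathsf A^{-1}\mathsf G=\mathsf{BA}^{-1}\mathsf B^{-1}$, so $\mathsf G$ would have an eigenvalue in $\{1,\nu^2,\nu^{-2}\}$, which is excluded.

Conjugation by $\hat{\mathsf A}^k$ multiplies the off-diagonal entries by $\nu^{\pm2k}(1\pm2k\epsilon\,\partial_E\nu/\nu)$. The five sequences $1,\nu^{\pm2k},k\nu^{\pm2k}$ are linearly independent. It follows that $\mathfrak g$ contains every off-diagonal matrix over $\mathbb A$. These matrices generate $\mathfrak{sl}_2(\mathbb A)$, so $\Gamma$ is Zariski dense in $SL_2(\mathbb A)$.

Let $X=\xi+\epsilon\eta$ solve (8) with $X(0)=1$ and $X'(0)=0$. Put $\kappa=\frac12(\xi'\eta-\xi\eta')$, so that

$$\kappa'=\partial_EQ\cdot\xi^2,\qquad\kappa(0)=0.$$

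The orbit of $(1,0)$ under $SL_2(\mathbb A)$ is dense in $\mathbb A^2$, and the map $(X,X')\mapsto(\xi,\xi',\kappa)$ has dense image. Hence, at each point of $\mathbb C\setminus\Pi$, the values of the branches of $(\xi,\xi',\kappa)$ form a Zariski dense subset of $\mathbb C^3$.

**Expansion around the orbit:** Write $(q_2,p_2)=(Q,Q')(s,e)$. By (6) the coordinates $(s,e)$ are canonical, and

$$H_1=e+\tfrac12p_1^2+\tfrac12\big(1+2Q(s,e)\big)q_1^2 .$$

Solving $H_1=E$ for $e$ gives analytic coordinates $(q_1,p_1,s)$ on $\Sigma_E$ near the orbit, in which $\dot s=1+\partial_EQ\cdot q_1^2$. The solution that starts at $(\varepsilon,0,0)$ is

$$\big(\varepsilon\xi(t),\ \varepsilon\xi'(t),\ t+\varepsilon^2\kappa(t)\big)+O(\varepsilon^3).\tag{9}$$

Expand the restriction of $P$ to $\Sigma_E^{N+1}$ in a Taylor series at the point $(0,0,z+t_n)_{n=0}^N$. Since $P$ is entire, the coefficients extend to single-valued holomorphic functions of $z\in\mathbb C\setminus S$. Give the three variables of each factor the weights $1,1,2$.

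Suppose that some coefficient is not identically zero, and let $P_*(z;\cdot)$ be the nonzero part of lowest weight. Insert (9) at the times $z+t_n$ and take the leading power of $\varepsilon$. For real $z$ this gives

$$P_*\Big(z;\big((\xi,\xi',\kappa)(z+t_n)\big)_{n=0}^N\Big)=0 .$$

This identity persists under analytic continuation in $\mathbb C\setminus S$. A lasso around one point of $\Pi-t_n$ changes only the branch in the $n$-th factor, and such lassos generate all branches of that factor. The $N+1$ branches can therefore be chosen independently.

A product of Zariski dense sets is Zariski dense, so $P_*=0$. This is a contradiction. Hence $P$ vanishes on an open subset of the connected analytic manifold $\Sigma_E^{N+1}$, and so on all of it. ∎

## C Proof of Theorem 4.3

### C.1 Setting

It suffices to treat $d=2$. For $d>2$ we add uncoupled harmonic oscillators with a fixed, independent initial law, and these carry no information. We compare $H_\gamma/T$ with $(1+\varepsilon)H_\gamma/T$. After rescaling time, we may therefore assume that $T=1$ and $t_n=n/N$. Put

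$$L=\log(4M),\qquad\gamma=e^{-12L/K},\qquad\varepsilon=e^{-14L/K}.$$

We choose $C_*\ge2$ last, and no other constant depends on it. By (5), we have $N,K\le(\log L)^{1/2}$, and $L$ is as large as we wish when $C_*$ is large. In particular, $L^{CK}$ is negligible compared with any fixed positive power of $1/\gamma$. Vectors carry the maximum norm.

Fix a compact interval $\mathcal E\subset(0,1/6)$ on which

$$\partial_E\tau>0,\qquad2\pi<\tau<5\pi/2,\qquad\omega>4 .$$

Distinct points of $S$ are then at least $1/N$ apart. All estimates are uniform in $E\in\mathcal E$ and $I\in[1,2]$.

On the level $H_\gamma=E+I$ we use the coordinates $w=(\phi,q,p)$ given by

$$(q_1,p_1)=\sqrt{2\mathcal I}\,(\sin\phi,\cos\phi),\qquad(q_2,p_2)=(q,p),\qquad\mathcal I(w)=\frac{E+I-p^2/2-U(q)}{1+2\gamma q\sin^2\phi}.$$

Denote the resulting point of phase space by $\Xi(w)$. The equations of motion become

$$\phi'=1+2\gamma q\sin^2\phi,\qquad q'=p,\qquad p'=-q+q^2-2\gamma\mathcal I\sin^2\phi.\tag{10}$$

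For $\gamma=0$ they have the solutions $w^0_\alpha(z)=(\alpha+z,Q(z),Q'(z))$. For real $\alpha$, let $w_\alpha$ solve (10) with $w_\alpha(0)=w^0_\alpha(0)$, and put

$$u_\alpha(z)=\big(w_\alpha(z+t_n)-w^0_\alpha(z+t_n)\big)_{n=0}^N\in\mathbb C^{3(N+1)} .$$

On bounded real intervals, $|u_\alpha|\le C\gamma$.

Let $\mu_0$ be the law of $\Xi(w_\alpha(z))$ when $(E,I,\alpha,z)$ is uniform on $\mathcal E\times[1,2]\times(\mathbb R/2\pi\mathbb Z)\times[-1,1]$. For $\gamma=0$ this parametrization is an embedding with Jacobian $\pm1$. For small $\gamma$, the density of $\mu_0$ is therefore bounded by a constant, and its trajectories are uniformly bounded for $0\le t\le2$.

### C.2 Branching of the solutions

Define

$$\Phi=\begin{bmatrix}1&0&0\\0&Q'&\partial_EQ\\0&Q''&\partial_EQ'\end{bmatrix},\qquad\chi(z)=2\sin^2(\alpha+z)\,\big(Q,\ I\,\partial_EQ,\ -IQ'\big)^T .$$

**Lemma C.1.** *Consider a path that starts at $0$, has length at most $L$, lies in a fixed bounded set, and keeps distance at least $1/L$ from $\Pi$. Then $w_\alpha$ continues analytically along it, and*

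$$w_\alpha-w^0_\alpha=\gamma\,\Phi\int_0^z\chi+O(\gamma^2L^C)=O(\gamma L^C).$$

*Moreover, the matrix $B$ with columns $2\pi i\operatorname{Res}_{z_j}\chi$, $j=0,1,2$, is invertible, and $B$ and $B^{-1}$ are uniformly bounded.*

*Proof.* The matrix $\Phi$ is a single-valued fundamental matrix of the variational equation for $\gamma=0$. By (6) it has determinant $1$, and its entries are $O(L^C)$ on the path. Put $w_\alpha=w_\alpha^0+\Phi v$. As long as $|v|\le\gamma^{3/4}$, equation (10) gives

$$v'=\gamma\chi+O\big(L^C(|v|^2+\gamma^2)\big).$$

Integration yields $|v|\le\gamma L^C<\gamma^{3/4}$, so the bound persists along the whole path. Integrating again with this bound gives the expansion.

Put $\theta_j=2(\alpha+z_j)$. By (6), the principal parts of $Q$, $\partial_EQ$ and $Q'$ at $z_j$ are

$$6(z-z_j)^{-2},\qquad12\,\partial_Ez_j\,(z-z_j)^{-3},\qquad-12(z-z_j)^{-3}.$$

Hence

$$\operatorname{Res}_{z_j}\chi=12\cos\theta_j\,\big(\tan\theta_j,\ 2I(i\,\partial_E\omega+j\,\partial_E\tau),\ 2I\big)^T .$$

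So $\det B$ is a nonzero multiple of $\partial_E\tau\cdot(\tan\theta_0-2\tan\theta_1+\tan\theta_2)$. The tangent maps the line $\operatorname{Im}\theta=2\omega$ onto a circle. Also $\tan\theta_0\ne\tan\theta_1$, because $2\tau\notin\pi\mathbb Z$. Therefore $\tan\theta_1$ is not the midpoint of $\tan\theta_0$ and $\tan\theta_2$, and $\det B\ne0$. The bounds follow by compactness in $(E,I,\alpha)$. ∎

### C.3 Propagation of smallness

Let $|\psi|\le1$ and $P=P_\psi$. Define

$$G(\alpha,z,u)=P\Big(\big(\Xi(w^0_\alpha(z+t_n)+u_n)\big)_{n=0}^N\Big)$$

on the set

$$|\operatorname{Im}\alpha|\le\tfrac1{10}\log L,\qquad|\operatorname{Im}z|\le2\omega,\qquad\operatorname{dist}(z,S)\ge\rho:=L^{-1/10},\qquad|u|\le\gamma^{1/2}.$$

There $\mathcal I=I+O(\gamma^{1/2}L^C)$, so $G$ is single-valued and holomorphic. The arguments of $P$ are $O(L^{3/10})$, and (4) gives $|G|\le\exp(CNL^{3/5})\le e^L$. The function $G$ is invariant under $\alpha\mapsto\alpha+2\pi$. It is also invariant under $(\alpha,z)\mapsto(\alpha-\zeta,z+\zeta)$ for every period $\zeta$ of $Q$.

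Let $G_K$ be the Taylor polynomial of $G$ in $u$ of degree less than $K$. Cauchy's estimates on complex lines through $u=0$ give

$$|G-G_K|\le2e^L\gamma^{K/4}=2e^{-2L}\qquad\text{for }|u|\le\gamma^{3/4}.\tag{11}$$

Put

$$a=\max\{|G_K(\alpha,z,u)|:\ \alpha,z\in\mathbb R,\ |u|\le\gamma\}.$$

Enlarging a polydisc by a factor $R\ge1$ multiplies the maximum of a polynomial of degree less than $K$ by at most $R^K$. Together with Schwarz's lemma, this gives

$$|G_K(\alpha,z,u)-G_K(\alpha,z,u')|\le aL^{CK}|u-u'|/\gamma\tag{12}$$

for real $\alpha,z$ and $u,u'=O(\gamma L^C)$.

The value of $P$ on a true trajectory is $F(\alpha,z)=G(\alpha,z,u_\alpha(z))$. Write $\|F\|_1=\int_0^{2\pi}\!\int_{-1}^1|F|\,dz\,d\alpha$.

**Proposition C.2.** *If $C_*$ is sufficiently large, then $a\le e^{L/K}\|F\|_1+e^{-L}$.*

*Proof.* We may assume $a\ge e^{-L}$. Then $|G_K|\le e^{3L}a$ throughout the domain for $|u|\le\gamma$.

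*Step 1: $G_K$ grows slowly in complex directions.* Let $|u|\le\gamma$. For real $z$, the three-lines theorem gives

$$|G_K(\alpha,z,u)|\le a\exp\big(30L|\operatorname{Im}\alpha|/\log L\big).\tag{13}$$

Now let $\alpha$ be real. By (13) and periodicity, $|G_K|\le ae^{CL/\log L}$ on the lines $\operatorname{Im}z=0$ and $\operatorname{Im}z=2\omega$. On the strip between them put

$$\beta(z)=\sum_{n=0}^N\log\frac{\cosh(\pi\omega/\tau)}{|\sin(\pi(z+t_n-i\omega)/\tau)|}.$$

Each term is nonnegative and harmonic off $S$. On the circles of radius $\rho$ around the points of $S$, we have $\beta\ge\frac1{10}\log L$. Apply the maximum principle for subharmonic functions that are bounded above [23] on the strip with these discs removed. It gives

$$\log|G_K|\le\log a+\big(C+30\beta(z)\big)L/\log L .$$

The lower strip is treated in the same way.

Put $s=e^{-2K}/4N$, so that $s\ge\rho$. Where $\operatorname{dist}(z,S)\ge s$, we have $\beta\le(N+1)\log(C/s)\le CN^2K$. Enlarging the polydisc costs a further factor $L^{CK}$. Hence, with $\Delta=CN^2KL/\log L$,

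$$|G_K(\alpha,z,u)|\le ae^\Delta\quad\text{for }\alpha\in\mathbb R,\ |\operatorname{Im}z|\le2\omega,\ \operatorname{dist}(z,S)\ge s,\ u=O(\gamma L^C).\tag{14}$$

*Step 2: some branch is large.* Let $a$ be attained at $(\alpha_*,z_*,u_*)$, where we may take $z_*\in[0,\tau]$. By (13) and Cauchy's estimate, $|\partial_\alpha G_K|\le CaL/\log L$ for real $\alpha,z$ and $|u|\le\gamma$. Hence

$$|G_K(\alpha,z_*,u_*)|\ge a/2\qquad\text{for real }\alpha\text{ with }|\alpha-\alpha_*|\le1/L.$$

Fix such an $\alpha$, and put $F_K(z)=G_K(\alpha,z,u_\alpha(z))$.

Let $\mathbf B$ be the block diagonal matrix with blocks $\Phi(z_*+t_n)B$. Both $\mathbf B$ and its inverse are bounded. So the polynomial

$$p_K(v)=G_K\big(\alpha,z_*,u_\alpha(z_*)+\gamma\mathbf Bv\big)$$

has modulus at least $a/2$ at some point with $|v|\le C$. Newton's interpolation formula reads

$$p_K(v)=\sum_{|k|_1<K}D^kp_K(0)\binom vk ,$$

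where $k\in\mathbb N_0^{3(N+1)}$ and $D^k$ denotes forward differences. The sum has at most $(CN)^K$ terms, and $\big|\binom vk\big|\le(1+|v|)^K$. Each difference is at most $2^K\max_{|k|_1<K}|p_K(k)|$. Therefore some multi-index $k=(k_{n,j})$ with $|k|_1<K$ satisfies $|p_K(k)|\ge a(CN)^{-K}$.

Continue $u_\alpha$ from $0$ along a loop that winds $k_{n,j}$ times around $z_j-t_n$, for $0\le n\le N$ and $j=0,1,2$, and around no other point of $S$. Then continue along the real axis to $z_*$. Step 3 specifies the loop. By Lemma C.1 and the residue theorem, the final value is

$$u_\alpha(z_*)+\gamma\mathbf Bk+O(\gamma^2L^C).$$

By (12), the error term changes $G_K$ by at most $a\gamma L^{CK}$, which is negligible. The continuation of $F_K$ along this path thus ends with modulus at least $ae^{-\Delta}$.

*Step 3: this branch is close in the hyperbolic metric.* Let

$$\mathcal U=\{z:\ |\operatorname{Re}z|<3\tau,\ |\operatorname{Im}z|<2\omega,\ \operatorname{dist}(z,S)>s\}.$$

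Its hyperbolic metric is bounded by that of any subdomain. In particular, it is at most $2|dz|/\operatorname{dist}(z,\partial\mathcal U)$.

For $\zeta=z_j-t_n$, the domain $\mathcal U$ contains the annulus $s<|z-\zeta|<1/4N$. Put $x=-\log(4N|z-\zeta|)\in(0,2K)$. The hyperbolic metric of the annulus is

$$\frac{\pi}{2K\sin(\pi x/2K)}\,\frac{|dz|}{|z-\zeta|}.$$

To wind around $\zeta$, go from $0$ along the real axis and then vertically up to $x=1$. This has hyperbolic length at most $C\log2N$. Continue to $x=K$, which adds at most $\frac\pi2\log K$. Follow the circle $x=K$, at a cost of at most $\pi^2/K$ per turn, and return the same way.

The multi-index $k$ has at most $6\min(N,K)$ nonzero entries, and there are fewer than $K$ turns in all. The whole path therefore has Euclidean length at most $CK$, and hyperbolic length at most

$$\ell:=C\min(N,K)\log(2NK).$$

*Step 4: return to the real axis.* Let $\varpi$ be the universal covering map from the unit disc onto $\mathcal U$, with $\varpi(0)=0$. Put $r_1=1-e^{-\ell}$ and $r_2=1-e^{-\ell}/2$. The lift of the path stays in the closed disc of radius $r_1$.

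Since $\mathcal U$ is bounded, $|\varpi'(\zeta)|\le C/(1-|\zeta|)$. So $\varpi$ maps each radius of the disc of radius $r_2$ to a path of length at most $C\ell\le L-1$. By Lemma C.1 and (14), the function

$$f=\frac{F_K\circ\varpi}{ae^\Delta}$$

continues holomorphically to that disc, and $|f|\le1$ there. By Step 2, $|f|\ge e^{-2\Delta}$ at some point of the closed disc of radius $r_1$.

Put $\eta=(ae^\Delta)^{-1}\int_{-1}^1|F_K|\,dz$. On the disc $|z|<3$, which lies in $\mathcal U$, the principal branch of $F_K/(ae^\Delta)$ is also bounded by $1$. It is therefore Lipschitz on $[-1,1]$, and so at most $C\eta^{1/2}$ there. The two-constants theorem [23] bounds it by $C\eta^c$ on $|z|\le1$. Hence $|f|\le C\eta^c$ on a disc of fixed radius $r_0\le1/2$.

The three-circles theorem now gives

$$e^{-2\Delta}\le(C\eta^c)^\vartheta,\qquad\vartheta=\frac{\log(r_2/r_1)}{\log(r_2/r_0)}\ge ce^{-\ell}.$$

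Consequently,

$$\log\frac1\eta\le C\Delta e^\ell\le(2NK)^{C\min(N,K)}\frac L{\log L}\le\frac L{2K},$$

where the last inequality holds by (5) once $C_*$ is large. Thus $a\le e^{L/2K}\int_{-1}^1|F_K|\,dz$. Integrating over $|\alpha-\alpha_*|\le1/L$ and using (11), we obtain

$$a\le Le^{L/2K}\big(\|F\|_1+Ce^{-2L}\big)\le e^{L/K}\|F\|_1+e^{-L}.\qquad∎$$

### C.4 Two indistinguishable models

Write $Y=Y_{H_\gamma}$ and $Y'=Y_{(1+\varepsilon)H_\gamma}$. At the initial value $\Xi(w_\alpha(z))$ we have $P\circ Y=F(\alpha,z)$ and $P\circ Y'=G(\alpha,z,u')$, where

$$u'_n=w_\alpha\big(z+(1+\varepsilon)t_n\big)-w^0_\alpha(z+t_n).$$

Here $|u'-u_\alpha(z)|\le C\varepsilon=C\gamma e^{-2L/K}$. By (11), (12) and Proposition C.2,

$$|P\circ Y'-P\circ Y|\le L^{CK}e^{-2L/K}a+4e^{-2L}\le\frac{\|F\|_1}{16\pi}+e^{-L}.$$

Average over $(E,I,\alpha,z)$. By homogeneity, every bounded real $\psi$ satisfies

$$\Big|\int(P_\psi\circ Y'-P_\psi\circ Y)\,d\mu_0\Big|\le\frac14\int|P_\psi\circ Y|\,d\mu_0+e^{-L}\|\psi\|_\infty .$$

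By the Hahn–Banach theorem, a linear functional bounded by a sum of two seminorms is a sum of two functionals, each bounded by one of them. Here the first is a bounded functional of $P_\psi\circ Y\in L^1(\mu_0)$. So there is a function $g$ with $|g|\le1/4$ such that

$$\Big|\int P_\psi\circ Y'\,d\mu_0-\int(1+g)\,P_\psi\circ Y\,d\mu_0\Big|\le e^{-L}\|\psi\|_\infty\qquad\text{for all bounded }\psi .$$

Taking $\psi=1$ shows that $\bar g=\int g\,d\mu_0$ satisfies $|\bar g|\le e^{-L}$. Thus $\mu_1=(1+g-\bar g)\mu_0$ is a probability measure with $\frac12\mu_0\le\mu_1\le\frac32\mu_0$.

For large $A$, both $(H_\gamma,\mu_1)$ and $((1+\varepsilon)H_\gamma,\mu_0)$ belong to $\mathcal M$. The laws of one noisy trajectory under these two models are within $e^{-L}=1/(4M)$ in total variation. The laws of the full data are therefore within $1/4$. Under one of the two models, any estimator errs by at least $\varepsilon\|H_\gamma\|/2$ with probability at least $3/8$. Hence

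$$\mathcal R(M,N)\ge c\,(4M)^{-14/K}\ge M^{-15/K}.\qquad∎$$

## D Proof of Theorem 5.2

There is $\varrho_0\in(0,1]$ such that $\varphi_{t,H}(y)$ is holomorphic and uniformly bounded for $\|H\|\le A$ and complex $t,y$ with $|t|\le2\varrho_0$ and $|y|_\infty\le2A$. Let $\varrho\le\min(\varrho_0,T)$ be a small constant, to be fixed below. Choose $N_0$ so that $N\ge N_0$ implies $h\le\varrho/4$. Put

$$m=\min\big\{\lfloor\varrho/4h\rfloor,\ \lfloor(\log M)^{1/4}\rfloor\big\},\qquad\bar h=h\,\lfloor\varrho/4mh\rfloor .$$

Then $\varrho/8\le m\bar h\le\varrho/4$, so the window fits in $[0,T]$, and $m\ge c\bar N$. Assume for now that $k\ge m^2$ and that $k$ is large.

Multiplying $R_H$ by a positive constant does not change $\hat H$. We therefore divide it by

$$Z=\frac{\bar h}{2\pi}\int_{-\varrho}^\varrho\Omega(is)\,ds\ge\frac{c\bar h^2}{\sqrt k}.$$

The inequality follows from $\Omega(is)\ge\exp(-Cks^2/\bar h^2)$.

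**The residual on exact data:** Let the states $x_j$ lie on a trajectory of the true Hamiltonian $H_*$. Cut the square $|\operatorname{Re}t|,|\operatorname{Im}t|\le\varrho$ along the lines $\operatorname{Re}t=j\bar h$, $|j|<m$. Each of the resulting rectangles contains one node. On the boundary of the square we have $|t|\ge4|s_j|$ for all $j$, and so $|\Omega|\le15^{-mk}$. The residue theorem gives

$$R_H=\frac1{2\pi Z}\sum_{|j|<m}\int_{-\varrho}^\varrho(\Omega D_j)(j\bar h+is)\,ds+O(b),\qquad b=\sqrt k\,\bar h^{-2}\,15^{-mk},$$

where

$$D_j(t)=\varphi_{t-s_j,H}\big(\varphi_{\bar h,H}(x_{j-1})\big)-\varphi_{t-s_j,H}\big(\varphi_{\bar h,H_*}(x_{j-1})\big).$$

The two inner points differ by $\bar hJ\nabla(H-H_*)(x_j)+O(\bar h^2\|H-H_*\|)$. The outer flow has Jacobian $\mathrm{Id}+O(\varrho)$. Hence, with a constant independent of $\varrho$,

$$D_j=\bar h\big[J\nabla(H-H_*)(x_j)+O(\varrho\|H-H_*\|)\big].$$

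We next show that the central line $j=0$ dominates. Telescoping gives

$$\frac{\Omega(t+\bar h)}{\Omega(t)}=\left(\frac{t-(m-\frac12)\bar h}{t+(m+\frac12)\bar h}\right)^k ,$$

which has modulus at most $1$ for $\operatorname{Re}t\ge0$. Since $\Omega$ is even, $|\Omega(j\bar h+is)|\le\Omega(is)$ for all $j$. For $j\ne0$ and $|s|\le\bar h$, the first ratio supplies an additional factor $e^{-k/4m}$. For $|s|>\bar h$ we use $\Omega(is)\le(1+4s^2/\bar h^2)^{-k}$.

The total weight of the lines $j\ne0$, relative to the central one, is therefore at most $Cm(e^{-k/4m}+\sqrt k\,5^{-k})$. This is less than $\varrho$ for large $k\ge m^2$. We conclude that

$$R_H=J\nabla(H-H_*)(x_0)+O(\varrho\|H-H_*\|)+O(b).\tag{15}$$

Let $g(H)$ be the vector with entries $g_W(H)=\mathbb E[J\nabla W(x_0)\cdot R_H(x)]$. By (15), $\|g(H_*)\|\le Cb$. Now pair $g(H)$ with the coefficient vector of $H-H_*$ and use (3). Once $\varrho$ is fixed small enough, this gives

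$$\|g(H)\|\ge c\|H-H_*\|-Cb .$$

Since $\hat H$ minimizes $\|\hat g\|$, it follows that

$$\|\hat H-H_*\|\le Cb+C\sup_{\|H\|\le A}\|\hat g(H)-g(H)\|.\tag{16}$$

**The sampling error:** On the circle $|t-s_j|=\bar h/2$, the distance to another node $s_{j'}$ is at least $(|j-j'|-\frac12)\bar h$. The product of the distances to all nodes is therefore at least $(\bar h/2)^{2m}(2m-1)!!\,(2m-3)!!$. At $t=0$ this product equals $(\bar h/2)^{2m}((2m-1)!!)^2$. So $|\Omega|\le(2m)^k$ on these circles.

Write the residues as integrals over the circles and apply Cauchy's estimate in $x_j$. Since $\bar h^{-2}\le Cm^2\le Ck$, all coefficients of $J\nabla W(x_0)\cdot R_H(x)$ are at most $k^{Ck}$, uniformly in $H$.

Each monomial involves at most two states and has degree at most $r(k+1)$, so there are at most $k^C$ monomials. The Hermite correction of each is unbiased. By Jensen's inequality and the Gaussian moment bounds, its second moment is at most $k^{Ck}$. Summing over the monomials and using (16), we obtain

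$$\mathbb E\|\hat H-H_*\|\le Ck^{3/2}\,15^{-mk}+k^{C_1k}M^{-1/2}$$

for a constant $C_1$.

**Choice of the order:** Put

$$k_*=\frac{\log M}{2(m+C_1\log\log M)},\qquad k=\lfloor k_*\rfloor .$$

For large $M$ we have $c(\log M)^{3/4}\le k\le\log M$, so $k$ is large and $k\ge m^2$, as assumed. The first term above is then at most $e^{-m(k+1)}\le e^{-mk_*}$. The second is at most $\exp(C_1k_*\log\log M-\frac12\log M)=e^{-mk_*}$. Since $m\ge c\bar N$,

$$\mathbb E\|\hat H-H_*\|\le2M^{-\frac12\cdot\frac m{m+C_1\log\log M}}\le2M^{-\frac12\cdot\frac{\bar N}{\bar N+C\log\log M}}.\qquad∎$$
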